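\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\sign}{sign}

\title{Why Does the Gradient Vanish on Cantor Distributions?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cantor distributions are a basic test case for whether gradient methods can use the expressive power of deep networks. Malach and Shalev-Shwartz proved that if such a distribution is concentrated on fine scales, then a randomly initialized ReLU network probably has a small population gradient and error close to $\frac12$. We prove their theorem in a few lines, in a stronger form. Under their initialization every ReLU is active on all of $[0,1]$, so the network is affine there, and by symmetry affine functions are uncorrelated with the label. Hence the gradient is exactly zero and the error is exactly $\frac12$, almost surely and for every Cantor distribution. A separate short argument covers the smaller initial biases that they mention in a footnote.
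\end{abstract}

\section{Introduction}

When a deep network can represent a classifier, will gradient descent find it? Malach and Shalev-Shwartz \cite{MS} studied this question for distributions built on fractals. Their main result \cite[Theorem 5]{MS} concerns the Cantor set. It bounds the gradient and the error of a randomly initialized network in terms of the \textbf{approximation curve}, which records how much of the distribution lies at coarse scales.

Their proof rests on six lemmas. It divides the Cantor set into exponentially many intervals, and uses anti-concentration and a union bound to show that the network is probably affine on each one. It then computes the gradient on every interval, and controls the remaining mass by estimating products of weight matrices.

We show that the theorem needs none of these steps. At initialization, each neuron has bias $\frac12$ and incoming weights of $\ell_1$ norm below $\frac12$. It therefore maps inputs in $[0,1]$ into $(0,1)$, where the ReLU is the identity. This remains true after a small change of the parameters, so all nearby networks are affine on $[0,1]$. Since the two classes have the same mass and the same mean, all these networks have hinge loss $1$. The loss is thus locally constant, and there is no derivative to compute.

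This proves the theorem as stated, with bias $\frac12$. A footnote in \cite{MS} adds that a similar result holds for every bias in $[0,\frac12]$. We prove such a result as well, with better constants and a failure probability that does not depend on the depth. The proof of the main theorem does not use this extension.

\section{Related Work}

Two of our ingredients already appear in \cite{MS}, whose arXiv numbering we follow. Lemmas 8 and 9 there bound the activations from above by $1$, and Lemma 5 uses the symmetry of the distribution inside each small interval. What we add is that the same estimate bounds the pre-activations from below by $0$, strictly and on an open set of parameters. Symmetry then needs to be used only once, on the whole interval. We are not aware of another proof of their theorem. Malach, Yehudai, Shalev-Shwartz and Shamir \cite{MYSS} relate learnability to shallow approximation for more general targets, but their gradient descent theorem assumes uniform inputs and a regularity condition that excludes the ReLU.

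It is well known that a network whose ReLUs are all active inherits local minima from the affine model. Yun, Sra and Jadbabaie \cite{YSJ} construct bad local minima in this way for one hidden layer. Goldblum et al.\ \cite{GGSMG} and He, Wang and Tao \cite{HWT} do so for deep networks. Our proof uses the same mechanism, and shows that the initialization of \cite{MS} almost surely lands on such a minimum.

Other works study where the breakpoints of a random network lie. Steinwart \cite{S} and Holzm\"uller and Steinwart \cite{HS} show how training suffers when zero biases place every breakpoint at the origin, a fact that we use for bias $0$. Hanin and Rolnick \cite{HR} bound the expected number of breakpoints along a line. For biases strictly between $0$ and $\frac12$ we follow the interval strategy of \cite{MS}, with shorter estimates.

\section{Preliminaries}

Let $\sigma(z)=\max\{z,0\}$. A network of depth $t$ and width $k$ maps $\bm{x}^{(0)}=x\in\reals$ to $\N_\theta(x)=\bm{z}^{(t)}\in\reals$ through
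\[
\bm{z}^{(\ell)}=\bm{W}^{(\ell)}\bm{x}^{(\ell-1)}+\bm{b}^{(\ell)}\quad(1\le\ell\le t),
\qquad
\bm{x}^{(\ell)}=\sigma(\bm{z}^{(\ell)})\in\reals^k\quad(1\le\ell<t).
\]
Here $\theta=(\bm{W},\bm{B})$ lists all the weights and biases. Each coordinate of each $\bm{z}^{(\ell)}$ is the \emph{pre-activation} of a neuron, and the output counts as a neuron. In the \emph{initialization with bias $b$}, denoted $\theta_0$, every bias equals $b$ and the weights are independent. Those entering a neuron of in-degree $n_{in}$ are uniform on $[-\frac{1}{2n_{in}},\frac{1}{2n_{in}}]$. Almost surely, then, the vector $\bm{w}$ of weights entering each neuron satisfies $\norm{\bm{w}}_1<\frac12$.

For $(x,y)$ drawn from a distribution $\D$ on $[0,1]\times\{\pm1\}$, the hinge loss and the error are
\[
\loss(\theta)=\E\left[\max\{1-y\N_\theta(x),0\}\right],
\qquad
L_\D(\N_\theta)=\Prob\left[\sign(\N_\theta(x))\ne y\right],
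\]
where $\sign(0)=1$. We write $\norm{\cdot}_{\max}$ for the largest absolute value of an entry.

Let $C_0=[0,1]$, and obtain $C_j$ by deleting the open middle third of each interval of $C_{j-1}$.\footnote{In \cite{MS} the sets are generated by $F_1(x)=\frac13-\frac13x$ and a second map, printed as $\frac13+\frac13x$. This is a misprint for $\frac23+\frac13x$: the figure and the proofs there use the middle-thirds set.} Thus $C_j$ consists of $2^j$ closed intervals of length $3^{-j}$. Put $E_j=C_{j-1}\setminus C_j$. For $0<\gamma<3^{-n}/2$, let $C_n^\gamma$ be $C_n$ with a length $\gamma$ trimmed from both ends of each interval.

A \emph{Cantor distribution} $\D_n$ is given by such a margin $\gamma$ and a probability vector $(p_1,\dots,p_n)$. The label $y$ is uniform on $\{\pm1\}$. If $y=1$, then $x$ is uniform on $C_n^\gamma$. If $y=-1$, then a level $j$ is chosen with probability $p_j$ and $x$ is uniform on $E_j$. The approximation curve of $\D_n$ is
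\[
P(j)=\frac12+\frac12\sum_{i=1}^j p_i\in\left[\tfrac12,1\right].
\]

\section{Optimization Analysis}

We first state and prove the theorem of Malach and Shalev-Shwartz, and then turn to other values of the bias.

\subsection{Hardness of Optimization}

\begin{theorem}[{\cite[Theorem 5]{MS}}]\label{thm:main}
Let $\delta\in(0,1)$, and let $t,k,n,n'$ be positive integers with $n>n'>\log_{3/2}(4tk^2/\delta)$. Consider a Cantor distribution $\D_n$ with approximation curve $P$, and a network of depth $t$ and width $k$ initialized with bias $\frac12$. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}
\item $\norm{\nabla_{\bm{W}}\loss(\theta_0)}_{\max}\le5\left(P(n')-\frac12\right)$ and $\norm{\nabla_{\bm{B}}\loss(\theta_0)}_{\max}\le3\left(P(n')-\frac12\right)$.
\item $L_{\D_n}(\N_{\theta_0})\ge\left(\frac32-P(n')\right)\left(1-P(n')\right)$.
\end{enumerate}
\end{theorem}

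We obtain it from a stronger statement.

\begin{theorem}\label{thm:flat}
Let $\D$ be any distribution on $[0,1]\times\{\pm1\}$ with $\E[y]=\E[xy]=0$. Initialize a network of any depth and width with bias $\frac12$. Then almost surely $\loss\equiv1$ on a neighborhood of $\theta_0$, and $L_\D(\N_{\theta_0})=\frac12$.
\end{theorem}

\begin{proof}
Let $U$ be the set of parameters for which the incoming weights $\bm{w}$ and the bias $\beta$ of every neuron satisfy
\[
\norm{\bm{w}}_1<\beta<1-\norm{\bm{w}}_1 .
\]
This set is open, and it contains $\theta_0$ almost surely.

Fix $\theta\in U$. If the inputs of a neuron lie in $[0,1]$, then its pre-activation is within $\norm{\bm{w}}_1$ of $\beta$, and so lies in $(0,1)$. By induction on the layers, all pre-activations lie in $(0,1)$ for all $x\in[0,1]$. Every ReLU therefore acts as the identity, and there are $a,c\in\reals$ with $\N_\theta(x)=ax+c\in(0,1)$ on $[0,1]$. It follows that
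\[
\loss(\theta)=\E[1-y(ax+c)]=1-a\,\E[xy]-c\,\E[y]=1 .
\]
Finally, $\N_\theta$ always predicts $+1$, so its error is $\Prob[y=-1]=\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The sets $C_n^\gamma,E_1,\dots,E_n$ are symmetric about $\frac12$, so $\E[x\mid y]=\frac12$ and $\E[xy]=\frac12\E[y]=0$. By Theorem \ref{thm:flat}, almost surely the gradient at $\theta_0$ exists and is zero, and the error is $\frac12$. Since $\frac12\le P(n')\le1$, the bounds in item 1 are nonnegative and the bound in item 2 is at most $\frac12$.
\end{proof}

The proof used no assumption on $n$, $n'$ or the curve. Consequently, gradient descent on the population loss never leaves this initialization, on \textbf{any} Cantor distribution. This includes the coarsest one, $p_1=1$, which is classified perfectly by the shallow network $\sigma(x-\frac12)+\sigma(\frac12-x)-\frac16$. At bias $\frac12$, then, the initial gradient does not distinguish coarse distributions from fine ones. Like Theorem \ref{thm:main}, our results describe the population loss at the starting point. They make no claim about where stochastic updates eventually lead.

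\subsection{Smaller Biases}

When $0<b<\frac12$, the network can have breakpoints inside $(0,1)$, and the approximation curve enters the bound. The next theorem gives a precise form of the footnote in \cite{MS}.

\begin{theorem}\label{thm:bias}
Consider a Cantor distribution $\D_n$ with approximation curve $P$, and a network of depth $t$ and width $k$ initialized with bias $b\in[0,\frac12]$.
\begin{enumerate}
\item If $b=0$, then almost surely $\loss\equiv1$ near $\theta_0$, and $L_{\D_n}(\N_{\theta_0})=\frac12$.
\item If $b>0$ and $0\le m<n$, then with probability at least $1-\frac{k}{2b}\left(\frac23\right)^m$ the loss is differentiable at $\theta_0$, and
\[
\norm{\nabla\loss(\theta_0)}_{\max}\le2\left(P(m)-\tfrac12\right),
\qquad
L_{\D_n}(\N_{\theta_0})\ge1-P(m).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bias}. For $b>0$, the idea is to apply the cancellation of Theorem \ref{thm:flat} on each interval of $C_m$. What remains of the loss is a constant plus an integral of the network against a signed measure of total variation at most $2(P(m)-\frac12)$. This bounds the gradient, because the network is $1$-Lipschitz in each parameter.

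In particular, the conclusions of Theorem \ref{thm:main} hold for every $b\in(0,\frac12]$ and every depth, once $n>n'\ge\log_{3/2}\frac{k}{2b\delta}$. Appendix \ref{app:example} shows that this threshold has to depend on $b$.

\appendix

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}

We begin with an anti-concentration bound. The unimodality used in its proof is classical \cite{W}, and we include the argument.

\begin{lemma}\label{lem:small}
Let $S$ be a fixed linear combination of independent random variables, each uniform on an interval centered at $0$. Then $\Prob[|S+b|\le\epsilon]\le\epsilon/b$ for all $b>0$ and $\epsilon\ge0$.
\end{lemma}

\begin{proof}
The claim is trivial if $\epsilon\ge b$ or $S\equiv0$. Otherwise, $S$ has an even density $f$ that is non-increasing on $(0,\infty)$. Indeed, this holds for one summand. Adding a summand uniform on $[-a,a]$ replaces $f(s)$ by $\frac1{2a}\int_{s-a}^{s+a}f$, which is even and absolutely continuous, with derivative $\frac{1}{2a}(f(s+a)-f(s-a))\le0$ for almost every $s>0$. By symmetry and monotonicity,
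\[
\Prob[|S+b|\le\epsilon]=\int_{b-\epsilon}^{b+\epsilon}f
\le\frac{2\epsilon}{b+\epsilon}\int_0^{b+\epsilon}f
\le\frac{\epsilon}{b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
Let $V$ be the open set of parameters for which every neuron satisfies $\norm{\bm{w}}_1<\frac12$ and $\norm{\bm{w}}_1+|\beta|<1$. It contains $\theta_0$ almost surely. For $\theta\in V$ and $x\in[0,1]$, induction shows that the pre-activations in layer $\ell$ lie in $(-1,1)$ and are $2^{-\ell}$-Lipschitz in $x$. In particular,
\begin{equation}\label{eq:linear}
\loss(\theta)=1-\E[y\N_\theta(x)]\qquad(\theta\in V).
\end{equation}
Also, $\N_\theta(x)$ is $1$-Lipschitz in each parameter on $V$. Changing a parameter by $h$ moves the pre-activation of its neuron by at most $|h|$, and the later layers do not increase $\ell_\infty$ distances.

\medskip\noindent\emph{The case $b=0$.}
The inputs lie in $J=[\gamma,1]$, and at $\theta_0$ every pre-activation satisfies $z(x)=xz(1)$ on $J$. The prediction is therefore constant, and the error is $\frac12$.

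Let $r$ be the first hidden layer whose output at $x=1$ is the zero vector, or $r=t$ if there is none. Conditioned on the earlier layers, a neuron with a nonzero input vector almost surely has a nonzero pre-activation. So almost surely each pre-activation in layers $1,\dots,r$ is either positive throughout $J$ or negative throughout $J$. By compactness these signs persist for all $\theta$ near $\theta_0$. For such $\theta$, the network is affine on $J$ if $r=t$, and constant on $J$ if $r<t$. In both cases \eqref{eq:linear} and $\E[y]=\E[xy]=0$ give $\loss(\theta)=1$.

\medskip\noindent\emph{The case $b>0$.}
Conditioning on the earlier layers, Lemma \ref{lem:small} gives
\begin{equation}\label{eq:small}
\Prob[|z(x)|\le\epsilon]\le\epsilon/b
\end{equation}
for every pre-activation $z$ at $\theta_0$ and every fixed $x$. Take $\epsilon=0$ and apply Fubini's theorem: almost surely, no pre-activation vanishes at $\D_n$-almost any $x$. For such $x$, the map $\theta\mapsto\N_\theta(x)$ is differentiable at $\theta_0$. By \eqref{eq:linear}, the Lipschitz bound and dominated convergence, so is $\loss$.

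Let $I$ range over the $2^m$ intervals of $C_m$, and let $c_I$ be the midpoint of $I$. If a pre-activation $z$ in layer $\ell$ vanishes somewhere on $I$, then $|z(c_I)|\le2^{-\ell}3^{-m}/2$. By \eqref{eq:small}, the probability that some pre-activation vanishes somewhere on $C_m$ is at most
\[
2^mk\sum_{\ell=1}^t\frac{2^{-\ell}3^{-m}}{2b}\le\frac{k}{2b}\left(\frac23\right)^m .
\]
Suppose that none does. By compactness the same is true for all $\theta$ near $\theta_0$, so $\N_\theta$ is affine and of constant sign on each $I$.

Put $q=P(m)-\frac12$. In each $I$, the positive examples have mass $2^{-m}\cdot\frac12$, the negative examples have mass $2^{-m}(\frac12-q)$, and both are distributed symmetrically about $c_I$. Outside $C_m$ there are only negative examples, of total mass $q$. Near $\theta_0$, equation \eqref{eq:linear} therefore reads
\[
\loss(\theta)=1-q\,2^{-m}\sum_I\N_\theta(c_I)+\E\left[\N_\theta(x)\mathbf{1}_{x\notin C_m}\right].
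\]
Each of the last two terms is $q$-Lipschitz in each parameter, so $\norm{\nabla\loss(\theta_0)}_{\max}\le2q$. Finally, a constant prediction on $I$ misclassifies mass at least $2^{-m}(\frac12-q)$. Summing over $I$ gives an error of at least $\frac12-q=1-P(m)$.
\end{proof}

\section{Dependence on the Bias}\label{app:example}

Take $t=2$, $k=1$, $p_n=1$ and $b=3^{-n}/2$, so that $\N_{\theta_0}(x)=v\,\sigma(wx+b)+b$. With probability $\frac14$ we have $w\in(-\frac12,-\frac14)$. The hidden neuron is then active exactly for $x<\kappa3^{-n}$, where $\kappa=\frac1{2|w|}\in(1,2)$. This region contains the first positive interval, which has mass $2^{-n-1}$. It also contains part of the first gap $(3^{-n},2\cdot3^{-n})$, which carries uniform negative mass $2^{-n}$. By \eqref{eq:linear},
\[
\frac{\partial\loss}{\partial v}=-\E[y\,\sigma(wx+b)]
=-|w|\,3^{-n}\,2^{-n-1}\left[\left(\kappa-\tfrac12\right)-(\kappa-1)^2\right]<0 .
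\]
So for every $n$ the gradient is nonzero with probability at least $\frac14$, although $P(n-1)=\frac12$. For $\delta<\frac14$, no threshold on $n'$ that is independent of $b$ can therefore give item 1 of Theorem \ref{thm:main} for all $b\in(0,\frac12]$.

\end{document}
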